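# The price of the Gaussian approximation and a reverse Cramér–Rao inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)\in\mathbb R^{n_1+n_2}$ have a log-concave density. We ask how much is lost if $Y$ is estimated from $X$ as though the pair were Gaussian. We show that the worst ratio of the resulting mean square error to the optimal one lies between $n_1+1$ and $n_1+6$. For scalar $Y$, we find the exact constant in the corresponding bound on the probability of a very accurate estimate. For smooth log-concave regression models with independent noise, we prove a sharp trace inequality between the two error covariances. The first two results come from a weighted reverse Cramér–Rao inequality. It also shows that in odd dimensions, among convex bodies with identity covariance, the simplex has the largest ratio of hyperplane shadow to volume.

*Keywords:* Gaussian approximations; Log-concave distributions; Conditional expectation; Cramér–Rao inequality; Projections of convex bodies

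## 1. Introduction

Filters of Kalman type replace the conditional expectation $E[Y|X]$ by the affine function of $X$ that it would be for a Gaussian pair with the same first two moments. Borkar, Dwivedi and Sahasrabudhe [1] explain the success of this practice by log-concavity. They first compress the data by random projections, after which the central limit theorem for convex sets applies. An actual observation is rarely a random projection, however, and the law of the pair may be far from Gaussian. What does log-concavity guarantee then? Specifically, what is the largest factor by which the conditional expectation can beat the Gaussian formula?

We show that this factor equals the number of observations, up to an additive constant. The best bound that we can extract from earlier work is quadratic in that number. It follows from the estimate $\int\|\nabla f\|\le CN$ of Eldan and Klartag [2, Lemma 11] for isotropic log-concave densities on $\mathbb R^N$. Eskenazis, Giannopoulos and Tziotziou [3] use the same estimate to bound the hyperplane projections of $f$ by $C\sqrt N$ on average over directions. We obtain the bound $\sqrt N$ in every direction, and it is attained. For convex bodies, Ball [4] showed that some affine image of volume one has all its shadows at most $C\sqrt N$. We show that the isotropic image is such an image, with a constant that is optimal for odd $N$.

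Our main tool is an upper bound on a weighted Fisher information by the inverse covariance. For convex bodies it is the sharp converse of the Cramér–Rao inequality of Lutwak, Yang and Zhang [5]. The analytic input is the tensor estimate from OpenAI's proof of the logarithmic Brunn–Minkowski inequality [6], a method that Liu, Sun and Xiong [7] extended to centered bodies. Lemma 2.1 and Proposition 2.2 below are adaptations of that method, and we claim no credit for it. Our contribution is the reverse Cramér–Rao inequality drawn from it and the results of Section 3.

We fix notation next. Section 2 proves the reverse Cramér–Rao inequality. Section 3 applies it to estimation and to shadows, and then treats regression models. Section 4 records what remains open.

### 1.1. Outline of the problem

Our standing assumption is:

(**A1**) The pair $(X,Y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ has a log-concave density $f$.

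The Gaussian approximation to $E[Y|X]$ is
$$\widehat Y=EY+\operatorname{Cov}(Y,X)\operatorname{Cov}(X)^{-1}(X-EX),$$
which is the best affine estimate. We compare the error covariances
$$S=\operatorname{Cov}(Y-\widehat Y),\qquad \Sigma=\operatorname{Cov}(Y-E[Y|X]).$$
Always $\Sigma\preceq S$. The following example shows how far apart they can be.

**Example 1.1.** Let $X\in\mathbb R^n$ have density proportional to $e^{-\|x\|}$, and let $Y=\|X\|+\xi$, where $\xi$ is an independent standard exponential. The joint density is proportional to $e^{-y}$ on the cone $\{y>\|x\|\}$, so (A1) holds. The variable $Y$ is uncorrelated with $X$ and has the Gamma law with parameter $n+1$. Hence
$$S=n+1,\qquad \Sigma=1,\qquad \int\sup_y f(x,y)\,dx=1 .$$

We write $\|\cdot\|$ for the Euclidean and Hilbert–Schmidt norms, $\|\cdot\|_2$ for the $L^2$ norm, and $\nabla^2$ for the Hessian. A positive log-concave density and its gradient are integrable against all polynomials. We use the resulting integrations by parts without comment.

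## 2. A reverse Cramér–Rao inequality

We need the following fact about moment measures [8]. The Hessian bound is due to Klartag [9]; see also [10, Corollary 2.4]. For the construction on the whole space, see [6, Section 3] in the even case and [7, Section 3.1] in general.

(**F**) Let $\mu=e^{-V}dz$ be a centered probability measure on $\mathbb R^d$, with $V$ smooth and $\nabla^2V\succeq\varepsilon I$ for some $\varepsilon>0$. There is a smooth convex $\varphi$ such that $z=\nabla\varphi(s)$ is a diffeomorphism of $\mathbb R^d$ carrying $e^{-\varphi}ds$ to $\mu$. The matrix $\tau=\nabla^2\varphi$ is positive definite and uniformly bounded.

We identify functions of $s$ with functions of $z$. Unless applied to $\varphi$, the symbols $\nabla,\nabla^2$ refer to $z$. Let $Z\sim\mu$, $H=\nabla^2V$, and
$$\mathcal Lu=\operatorname{tr}(\tau\nabla^2u)-\langle z,\nabla u\rangle .$$
The next lemma follows [6, Sections 4–6]. We give the proof because we need it without symmetry and with the extra parameter $\theta$.

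**Lemma 2.1.** *In the setting of (F), for $w\in C_c^\infty(\mathbb R^d)$ put $F=\mathcal L(\mathcal L+1)w$ and $M=\tau(\nabla^2w)\tau$.*

(a) *$E[uF]=E\operatorname{tr}(M\nabla^2u)$ for every smooth $u$.*

(b) *$E\operatorname{tr}(HM\tau^{-1}M)\le\|F+\partial_\theta V\|_2^2$ for every $\theta\in\mathbb R^d$.*

(c) *The functions $F$ are dense in the orthogonal complement of the affine functions in $L^2(\mu)$.*

(d) *If $u$ is smooth and convex and $E[(1+\|Z\|)\|\nabla u\|]<\infty$, then $E\operatorname{tr}(\tau\nabla^2u)=E\langle Z,\nabla u\rangle$.*

**Proof.** Repeated indices are summed. Write $(\tau^{ij})=\tau^{-1}$, $D_i=\partial/\partial s_i$, $\partial^i=\partial/\partial z_i=\tau^{ij}D_j$ and $\delta_i=D_i-z_i$. Then
$$\mathcal L=\delta_i\partial^i,\qquad D_j\delta_i=\delta_iD_j-\tau_{ij},\qquad E[a\,\delta_ib]=-E[b\,D_ia],$$
the last when $a$ or $b$ has compact support. In that case we also have $E[a\mathcal Lb]=-E\langle\tau\nabla a,\nabla b\rangle$.

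(a) Put $g=(\mathcal L+1)w$, $W^{ij}=\partial^i\partial^jw$ and $B^i_j=D_j\partial^iw=W^{ik}\tau_{kj}$. The commutation rule gives
$$G_j:=D_jg=\delta_iB^i_j. \tag{1}$$
Therefore
$$E[uF]=-E[G_j\partial^ju]=E[B^i_jD_i\partial^ju]=E\operatorname{tr}(M\nabla^2u).$$

(b) The first of these equalities says that $F=\partial^jG_j-\langle G,\nabla V\rangle$. Integration by parts in $z$ yields
$$EF^2=E[\partial^iG_j\,\partial^jG_i]+E\langle HG,G\rangle,\qquad E[F\partial_\theta V]=-E\langle HG,\theta\rangle .$$
We may assume $\partial_\theta V\in L^2$, and then $E(\partial_\theta V)^2=E\langle H\theta,\theta\rangle$. Set $\Gamma_{ij}=D_iD_jg$, $\widetilde\Gamma=\tau^{-1/2}\Gamma\tau^{-1/2}$ and $\widetilde W=\tau^{1/2}W\tau^{1/2}$. Since $\partial^iG_j\,\partial^jG_i=\|\widetilde\Gamma\|^2$,
$$\|F+\partial_\theta V\|_2^2=E\|\widetilde\Gamma\|^2+E\langle H(G-\theta),G-\theta\rangle\ge E\|\widetilde\Gamma\|^2. \tag{2}$$

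Apply $D_l$ to (1), multiply by $W^{lj}$ and integrate. This gives
$$-E\operatorname{tr}(\widetilde W\widetilde\Gamma)=E\|\widetilde W\|^2+E[D_iW^{lj}\,D_lB^i_j]. \tag{3}$$
Next, differentiating $\log\det\tau=V(\nabla\varphi)-\varphi$ twice in $s$ gives
$$\mathcal L\tau_{ij}+\tau_{ij}=(\tau H\tau)_{ij}+\tau^{ac}\tau^{bd}\varphi_{iab}\varphi_{jcd},$$
where $\varphi_{ijk}=D_iD_jD_k\varphi$. Multiply by $P^{ij}$, with $P=W\tau W$, and integrate:
$$E\operatorname{tr}(HM\tau^{-1}M)=E\|\widetilde W\|^2-E\big[\varphi_{ijk}\partial^kP^{ij}+P^{ij}\tau^{ac}\tau^{bd}\varphi_{iab}\varphi_{jcd}\big]. \tag{4}$$

The brackets in (3) and (4) are invariant under a linear change of $s$ together with the dual change of $z$. At a given point we may thus assume $\tau=I$ and $W=\operatorname{diag}(\lambda_i)$. Put
$$Q_{ijk}=\partial^i\partial^j\partial^kw,\qquad R_{ijk}=\tfrac12(\lambda_i+\lambda_j)\varphi_{ijk}.$$
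At that point, without summation,
$$D_kB^i_j=Q_{ijk}+\lambda_i\varphi_{ijk},\qquad \partial^kP^{ij}=(\lambda_i+\lambda_j)Q_{ijk}+\lambda_i\lambda_j\varphi_{ijk}.$$
After symmetrizing in $i,j$, the bracket in (3) equals $\|Q\|^2+\langle Q,R\rangle$, and the bracket in (4) equals $2\langle Q,R\rangle+2\|R\|^2$. Twice the first plus the second is $2\|Q+R\|^2\ge0$. Hence
$$E\operatorname{tr}(HM\tau^{-1}M)\le-2E\operatorname{tr}(\widetilde W\widetilde\Gamma)-E\|\widetilde W\|^2\le E\|\widetilde\Gamma\|^2 ,$$
and (b) follows from (2).

(c) By (a), each $F$ is orthogonal to the affine functions. Suppose $u\in L^2(\mu)$ is orthogonal to every $F$. By elliptic regularity $u$ is smooth, and $v=(\mathcal L+1)u$ satisfies $\mathcal Lv=0$.

Let $\chi(z)=\chi_1(z/r)$, $r\ge1$, where $\chi_1$ is a smooth, compactly supported, radially nonincreasing function equal to 1 near 0. As $\tau$ is bounded, $|\mathcal L\chi|\le C$ and $\|\tau^{1/2}\nabla\chi\|\le C/r$, with $C$ independent of $r$. Put $a_r=\|\chi^2\mathcal Lu\|_2$ and $b_r=\|\chi\tau^{1/2}\nabla u\|_2$. Expanding $E[v\mathcal L(\chi^4u)]=0$, and integrating $E[\chi^2u\mathcal Lu]$ by parts, we get respectively
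$$a_r\le C(\|u\|_2+b_r),\qquad b_r^2\le\|u\|_2\,(a_r+Cb_r).$$
So $a_r$ and $b_r$ stay bounded. Thus $\mathcal Lu$ and $\tau^{1/2}\nabla u$ lie in $L^2$, and $\mathcal L(\chi u)\to\mathcal Lu$ in $L^2$ as $r\to\infty$. By (a),
$$E\|\tau^{1/2}\nabla^2(\chi u)\tau^{1/2}\|^2=E[\mathcal L(\chi u)\,(\mathcal L+1)(\chi u)]\longrightarrow E[v\mathcal Lu]=\lim_r E[v\mathcal L(\chi u)]=0 .$$
Hence $u$ is affine.

(d) Let $r\to\infty$ in $E[\chi\mathcal Lu]=-E\langle\tau\nabla\chi,\nabla u\rangle$. □

**Proposition 2.2.** *Let $Z$ have density $e^{-V}$, where $V=V_0+\dots+V_l$, each $V_i$ is smooth and convex, and $\nabla^2V_0\succeq\varepsilon I$ for some $\varepsilon>0$. Assume that all $V_i$ and $\nabla V_i$ are square integrable. Then for real $c_i$ and $u=\sum_{i\ge1}c_iV_i$,*
$$\operatorname{Var}\big(u(Z)-\langle E\nabla u,Z\rangle\big)\le\sum_{i\ge1}c_i^2\,E\langle Z-EZ,\nabla V_i\rangle .$$

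**Proof.** Assume $EZ=0$, and call the right side $\beta$. With $H_i=\nabla^2V_i$ we have
$$\operatorname{tr}(MH_i)^2\le\operatorname{tr}(\tau H_i)\operatorname{tr}(H_iM\tau^{-1}M),\qquad \sum_{i\ge1} H_i\preceq H .$$
Parts (a), (b), (d) of Lemma 2.1 and the Cauchy–Schwarz inequality give
$$E[uF]\le\sqrt\beta\,\|F+\partial_\theta V\|_2 .$$
By (c), this holds for every $\theta$ and every $F\in L^2$ orthogonal to the affine functions.

Let $u_0=u-Eu-\langle E\nabla u,z\rangle$. Take $\theta=E[u_0Z]$ and $F=u_0-\partial_\theta V$. Then $EF=0$ and $E[FZ]=0$. Since $E[u_0\partial_\theta V]=E\partial_\theta u_0=0$, we get $E[uF]=E[u_0F]=\|u_0\|_2^2$. Thus $\|u_0\|_2^2\le\sqrt\beta\,\|u_0\|_2$. □

We now let the summands become hard walls. In the limit $u$ disappears but its mean gradient survives, and the constants $c_i$ can be replaced by an arbitrary function. Call $\psi$ *admissible* if it is $C^1$ and both $\psi$ and $\nabla\psi$ grow at most polynomially.

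**Proposition 2.3.** *Let $Z$ have density proportional to $e^{-\langle b,z\rangle}$ on a convex set $\Omega\subset\mathbb R^d$, and put $\bar Z=Z-EZ$. For admissible $\psi$,*
$$\operatorname{Var}\big\langle E[\nabla\psi-\psi b],Z\big\rangle\le E\big[(d-\langle b,\bar Z\rangle)\psi^2+\langle\bar Z,\nabla(\psi^2)\rangle\big]. \tag{5}$$

**Proof.** Exhaust the interior of $\Omega$ by bounded polytopes. By dominated convergence it suffices to treat one such polytope. Write it as $\bigcap_i\{\langle\nu_i,z\rangle\le t_i\}$, with facets $\Phi_i$ and unit outer normals $\nu_i$. Let $\sigma$ be the surface measure weighted by the density of $Z$, and let $h_i=t_i-\langle\nu_i,EZ\rangle>0$.

Apply Proposition 2.2 with
$$V_i=e^{k(\langle\nu_i,z\rangle-t_i)},\qquad V_0=\langle b,z\rangle+\|z\|^2/k+\text{const},$$
and write $E_k$ for the corresponding expectation. As $k\to\infty$, the mean and covariance converge to those of $Z$. Moreover, for $i\ge1$ and every affine $\ell$,
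$$E_kV_i^2\to0,\qquad E_k[\ell\,\nabla V_i]\to\nu_i\int_{\Phi_i}\ell\,d\sigma .$$
For the last limit, substitute $\langle\nu_i,z\rangle=t_i+r/k$ and use $\int e^{r-e^r}dr=1$. Dominated convergence applies throughout, because boundedness of the polytope gives $\sum_{i\ge1}V_i\ge e^{c\|z\|-C}-1$ for all $k\ge1$, with some $c,C>0$. We obtain
$$\operatorname{Var}\Big\langle\sum_ic_i\sigma(\Phi_i)\nu_i,Z\Big\rangle\le\sum_ic_i^2\sigma(\Phi_i)h_i .$$
Let $c_i$ be the $\sigma$-average of $\psi$ over $\Phi_i$. By Jensen's inequality,
$$\operatorname{Var}\Big\langle\int\psi\,\nu\,d\sigma,Z\Big\rangle\le\int\psi^2\,\langle z-EZ,\nu\rangle\,d\sigma .$$
The divergence theorem turns this into (5). □

**Theorem 2.4** (Reverse Cramér–Rao inequality). *Let $Z\in\mathbb R^N$ have a log-concave density $e^{-V}$, mean zero and covariance $A$. For admissible $\psi$,*
$$\operatorname{Var}\big(\langle E\nabla\psi,Z\rangle-(E\psi)V\big)+(E\psi)^2\le E\big[(N+1+EV-V)\psi^2+\langle Z,\nabla(\psi^2)\rangle\big]. \tag{6}$$
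*Suppose in addition that $V$ is finite everywhere, and put*
$$h(z)=1+EV-V(z)+\langle z,\nabla V(z)\rangle .$$
*Then $h\ge1$, $Eh=N+1$, and for every $\theta\in\mathbb R^N$,*
$$E\left[\frac{(\partial_\theta V-a_\theta)^2}{h}\right]\le\langle A^{-1}\theta,\theta\rangle,\qquad a_\theta=\operatorname{Cov}\big(V,\langle A^{-1}\theta,Z\rangle\big). \tag{7}$$

**Proof.** Let $T=V(Z)+\xi$, with $\xi$ an independent standard exponential. Then $(Z,T)$ has density $e^{-t}$ on the convex set $\{t>V(z)\}\subset\mathbb R^{N+1}$. Inequality (5), applied to a function of $z$ alone, is (6).

Let $V$ be finite. Convexity gives $V(z)-\langle z,\nabla V(z)\rangle\le V(0)\le EV$, so $h\ge1$. Also $E\langle Z,\nabla V\rangle=N$, so $Eh=N+1$.

For $\psi\in C_c^\infty$, the right side of (6) equals $E[\psi^2h]$. The covariance of $\langle E\nabla\psi,Z\rangle-(E\psi)V$ with $\langle A^{-1}\theta,Z\rangle$ is $E[\psi(\partial_\theta V-a_\theta)]$. Hence
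$$\big(E[\psi(\partial_\theta V-a_\theta)]\big)^2\le\langle A^{-1}\theta,\theta\rangle\,E[\psi^2h].$$
Duality in $L^2(he^{-V}dz)$ gives (7). □

**Remark 1.** Taking $\psi=1$ in (6) recovers the known sharp bound $\operatorname{Var}V\le N$; see [11]. If $V$ is, up to a constant, the gauge of a convex body with centroid 0, then $h\equiv N+1$. Since $E\nabla V=0$, the Fisher information $J=E[\nabla V\nabla V^T]$ then satisfies
$$A^{-1}\preceq J\preceq(N+1)A^{-1}. \tag{8}$$
The left inequality is the Cramér–Rao bound. The right one is an equality for simplices, as the proof of Corollary 3.3 shows.

## 3. The price of the Gaussian approximation

Call a density $e^{-V}$ *regular* if $V$ is smooth and $\varepsilon I\preceq\nabla^2V\preceq\varepsilon^{-1}I$ for some $\varepsilon>0$. Given a log-concave $f$, let $f_k$ be proportional to $(f*\gamma_k)e^{-\|z\|^2/k}$, where $\gamma_k$ is the centered Gaussian density with covariance $I/k$. The $f_k$ are regular, and they converge to $f$ almost everywhere and in $L^1((1+\|z\|^2)dz)$.

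**Theorem 3.1.** *Under (A1),*
$$S\preceq(n_1+6)\,\Sigma .$$
*Moreover, for all $n_1,n_2\ge1$, the supremum of*
$$\frac{E\|Y-\widehat Y\|^2}{E\|Y-E[Y|X]\|^2}$$
*over pairs satisfying (A1) lies between $n_1+1$ and $n_1+6$.*

**Proof.** For the lower bound, append to $Y$ in Example 1.1 a further $n_2-1$ independent Gaussian coordinates whose variances tend to zero.

For the upper bound, each pair $(X,\langle u,Y\rangle)$ with $u\neq0$ satisfies (A1), so we may take $n_2=1$. Write $n=n_1$. The number $\Sigma$ is the infimum of $E(Y-\phi(X))^2$ over bounded measurable $\phi$. Along the approximation above, therefore, $\limsup\Sigma_k\le\Sigma$, while $S_k\to S$. So we may assume that $Z=(X,Y)$ is centered and has a regular density $e^{-V}$.

Let $m(x)=E[Y|X=x]$ and $r=y-m(x)$. We test (6) with $\psi=\lambda(x)r$, where $\lambda\in C_c^\infty(\mathbb R^n)$. Then $E\psi=0$ and $E\partial_y\psi=E\lambda$. The left side of (6) is thus the variance of $(E\lambda)Y$ plus a linear function of $X$, which is at least $(E\lambda)^2S$. On the right side,
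$$\langle z,\nabla(\psi^2)\rangle=r^2\langle x,\nabla(\lambda^2)\rangle+2\lambda^2r\,\big(y-\langle x,\nabla m\rangle\big).$$
The residual $r$ is orthogonal to all functions of $X$, so the last term has expectation $2E[\lambda^2r^2]$. In particular, no bound on $\nabla m$ is needed. As $N=n+1$,
$$(E\lambda)^2S\le E\Big[r^2\Big((n+4+EV-V)\lambda^2+\langle X,\nabla(\lambda^2)\rangle\Big)\Big]. \tag{9}$$

We choose $\lambda$ to cancel the fluctuations of $V$. Put
$$\alpha=n+5,\qquad q(x)=\min_yV(x,y)-EV+1,\qquad g(x)=\int_0^1\rho^{\alpha-1}q(\rho x)\,d\rho .$$
The functions $q$ and $g$ are smooth and have at most quadratic growth. They satisfy
$$n+4+EV-V\le\alpha-q,\qquad \langle x,\nabla g\rangle+\alpha g=q .$$
Take $\lambda=\chi e^{g/2}$, with $\chi$ a radially nonincreasing cutoff as in Lemma 2.1. Since $\langle x,\nabla\chi\rangle\le0$, the factor multiplying $r^2$ in (9) is at most
$$\chi^2e^g\big(\alpha-q+\langle x,\nabla g\rangle\big)=\alpha\chi^2e^g(1-g)\le\alpha .$$
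Let $\chi\uparrow1$ and apply Jensen's inequality. We get
$$e^{Eg(X)}S\le\alpha\Sigma. \tag{10}$$

It remains to bound $Eg(X)$ from below. Let $y_\rho(x)$ minimize $V(\rho x,\cdot)$; by regularity it is Lipschitz in $x$. Convexity gives
$$V(\rho X,y_\rho(X))\ge V(Z)-(1-\rho)\langle X,\nabla_xV(Z)\rangle+(y_\rho(X)-Y)\,\partial_yV(Z).$$
Now $E\langle X,\nabla_xV\rangle=n$, $E[\partial_yV|X]=0$ and $E[Y\partial_yV]=1$. Hence $Eq(\rho X)\ge-(1-\rho)n$, and
$$Eg(X)\ge-\frac n{\alpha(\alpha+1)}\ge-\frac1{\alpha+1}.$$
Thus $e^{Eg(X)}\ge\alpha/(\alpha+1)$, and (10) gives $S\le(\alpha+1)\Sigma$. □

**Remark 2.** If $X$ is first compressed to $k_1$ linear measurements, as in [1], the factor relative to the best estimate from those measurements is at most $k_1+6$. This holds for every choice of the measurements. Stochastic sparsity [1, Definition 2.1] does not lower the worst case in Theorem 3.1, since shrinking $X$ and $Y$ makes any example sparse without changing the ratio.

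If accuracy is measured by the probability of a very small error, we can give the exact constant.

**Theorem 3.2.** *Assume (A1) with $n_2=1$. Then*
$$\int_{\mathbb R^{n_1}}\operatorname*{ess\,sup}_yf(x,y)\,dx\le\sqrt{\frac{n_1+1}S}. \tag{11}$$
*Consequently, for every estimator $\phi$ and every $\epsilon>0$,*
$$P\big(|Y-\phi(X)|\le\epsilon\sqrt S\big)\le2\epsilon\sqrt{n_1+1}.$$
*Both constants are optimal for every $n_1$.*

**Proof.** By Fatou's lemma we may take $f=e^{-V}$ regular and centered. Let $N=n_1+1$, and call the left side of (11) $\mathcal I$. Each $f(x,\cdot)$ is unimodal, so $\mathcal I=E(\partial_yV)_+$.

Put $p=P(\partial_yV>0)$ and $\psi=\mathbf 1_{\{\partial_yV>0\}}-p$. Since $E\psi=0$ and $E\partial_yV=0$, we have $\mathcal I=E[\psi(\partial_yV-a)]$ for every constant $a$. The last diagonal entry of $A^{-1}$ is $1/S$. So (7) and the Cauchy–Schwarz inequality give $S\,\mathcal I^2\le E[\psi^2h]$.

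Let $\bar p=\max(p,1-p)$. Since $h-1\ge0$ has mean $N$,
$$E[\psi^2h]=E[\psi^2(h-1)]+E\psi^2\le N\bar p^2+\bar p(1-\bar p)\le N\bar p\le N .$$
This proves (11), and the probability bound follows by integration in $y$.

Example 1.1 gives equality in (11). There the estimator $\phi(X)=\|X\|+\epsilon\sqrt S$ succeeds with probability $1-e^{-2\epsilon\sqrt{n_1+1}}$. Letting $\epsilon\to0$ shows that the second constant is optimal too. □

With no observations, (11) is the classical bound $\sup f\le(\operatorname{Var}Y)^{-1/2}$; see [12]. For a smooth isotropic log-concave density on $\mathbb R^N$, it says that $\int|\partial_\theta f|\le2\sqrt N$ for every unit vector $\theta$. For uniform distributions the constant improves.

**Corollary 3.3.** *Let $K\subset\mathbb R^N$ be a convex body with centroid 0, covariance $A_K$ and outer unit normal $\nu$. For every unit vector $\theta$,*
$$\frac1{|K|}\int_{\partial K}\frac{\langle\nu,\theta\rangle^2}{\langle\nu,z\rangle}\le\frac N{N+2}\,\langle A_K^{-1}\theta,\theta\rangle, \tag{12}$$
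$$\frac{|Proj_{\theta^\perp}K|}{|K|}\le\frac N{2\sqrt{N+2}}\,\langle A_K^{-1}\theta,\theta\rangle^{1/2}. \tag{13}$$
*Simplices give equality in (12) for all $\theta$. For odd $N$ they also give equality in (13) for some $\theta$.*

**Proof.** Let $Z=TU$, where $U$ is uniform on $K$ and $T$ is an independent Gamma variable with parameter $N+1$. Its density is proportional to $e^{-\|z\|_K}$, where $\|\cdot\|_K$ is the gauge of $K$, and its covariance is $(N+1)(N+2)A_K$. The point $Z/\|Z\|_K$ has density $\langle\nu,z\rangle/(N|K|)$ on $\partial K$, where the gradient of the gauge is $\nu/\langle\nu,z\rangle$. So the left side of (12) is $N\langle J\theta,\theta\rangle$, and (12) follows from (8).

Next, $2|Proj_{\theta^\perp}K|=\int_{\partial K}|\langle\nu,\theta\rangle|$ and $\int_{\partial K}\langle\nu,z\rangle=N|K|$. The Cauchy–Schwarz inequality gives (13).

By affine invariance it suffices to check equality for the regular simplex with $A_K=I$. Its inradius $\varrho$ satisfies $\varrho^2=(N+2)/N$, and by symmetry the left side of (12) is $\varrho^{-2}$. The only linear relation among its $N+1$ facet normals is $\sum\nu_i=0$. For odd $N$ we may therefore choose $\theta$ so that the numbers $\langle\nu_i,\theta\rangle$ have equal modulus, with half of each sign. The Cauchy–Schwarz step is then an equality. □

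**Remark 3.** In the notation of [5], where $\Gamma_{-2}K\subset\Gamma_2K$ is proved, (12) reads $\Gamma_2K\subset\sqrt N\,\Gamma_{-2}K$.

Theorem 3.1 allows a loss of about $n_1$ in any one direction of $Y$. In regression models we can show that the different directions must share this loss. We assume:

(**A2**) $Y=g(X)+\xi$, where $\xi$ is independent of $X$, the map $g$ is smooth, and $X$ and $\xi$ have smooth positive densities $e^{-V}$ and $e^{-U}$.

**Theorem 3.4.** *Under (A1) and (A2),*
$$\operatorname{tr}(\Sigma^{-1}S)\le n_1+n_2,$$
*and the right side cannot be lowered for any $n_1,n_2$. In particular, if $(X,Y)$ is also isotropic, then*
$$E\|Y-\widehat Y\|^2\le\Big(1+\frac{n_1}{n_2}\Big)E\|Y-E[Y|X]\|^2 .$$

**Proof.** After an affine change of $Y$, we have $E\xi=0$ and $\Sigma=\operatorname{Cov}\xi=I$. Then
$$\operatorname{tr}S=n_2+\sum_j\|g_j^\perp\|_2^2,$$
where $g_j^\perp$ is the component of $g_j$ orthogonal to the affine functions of $X$. By (A1), both $V$ and $U$ are convex. Multiplying the density by $e^{-\varepsilon\|x\|^2}$ and normalizing preserves the hypotheses, and changes $S$ by $o(1)$ as $\varepsilon\to0$. After a translation we may thus assume that (F) applies to the law of $X$.

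The joint potential $V(x)+U(y-g(x))$ is convex. Its second derivative along $(v,\partial_vg(x))$, for $v\in\mathbb R^{n_1}$, shows that
$$\Theta:=H(X)-\sum_j\partial_jU(\xi)\,\nabla^2g_j(X)\succeq0 .$$
Integration by parts in $\xi$ gives
$$E[\Theta|X]=H,\qquad E[\xi_j\Theta|X]=-\nabla^2g_j,\qquad E[\xi_i\xi_j\Theta|X]=\mathbf 1_{\{i=j\}}H .$$

Take pairs $(F_j,M_j)$, $j\le n_2$, as in Lemma 2.1, and put $M=\sum_j\xi_jM_j(X)$. By part (a) and the Cauchy–Schwarz inequality,
$$\sum_jE[g_jF_j]=-E\operatorname{tr}(\Theta M)\le\big(E\operatorname{tr}(\Theta\tau)\big)^{1/2}\big(E\operatorname{tr}(\Theta M\tau^{-1}M)\big)^{1/2}.$$
By (d), $E\operatorname{tr}(\Theta\tau)=E\langle X,\nabla V\rangle=n_1$. By (b) with $\theta=0$,
$$E\operatorname{tr}(\Theta M\tau^{-1}M)=\sum_jE\operatorname{tr}(HM_j\tau^{-1}M_j)\le\sum_j\|F_j\|_2^2 .$$
By (c) we may let $F_j\to g_j^\perp$. This gives $\sum_j\|g_j^\perp\|_2^2\le n_1$, which is the trace inequality. For an isotropic pair we have $S=I$, and the last assertion follows from $n_2^2\le\operatorname{tr}\Sigma\cdot\operatorname{tr}\Sigma^{-1}$.

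For optimality, split $x$ into blocks $x^{(j)}$ of dimensions $d_j\ge0$ with $\sum_{j\le n_2}d_j=n_1$. Up to additive constants in $V$ and $U$, take
$$g_j(x)=\sqrt{k^{-2}+\|x^{(j)}\|^2},\qquad V=\sum_jg_j,\qquad U(\xi)=\sum_j\big(\xi_j+e^{-k\xi_j}\big).$$
The joint potential $\sum_j(y_j+e^{k(g_j-y_j)})$ is convex. As $k\to\infty$ the law converges, with its moments, to a product of copies of Example 1.1. Hence $\Sigma\to I$ and $S\to\operatorname{diag}(1+d_j)$. □

## 4. Concluding remarks

Under joint log-concavity, each scalar observation adds about one unit to the worst-case factor lost by the Gaussian approximation, whatever the dimension of the state. No randomness of the measurements is needed.

We have not closed the gap between $n_1+1$ and $n_1+6$ in Theorem 3.1, and Theorem 3.4 is proved only under (A2). We expect that $\operatorname{tr}(\Sigma^{-1}S)\le n_1+n_2$ holds under (A1) alone. Since every eigenvalue of $\Sigma^{-1}S$ is at least 1, this would make $n_1+1$ the exact constant. The obstacle is that the three conditional moment identities for $\Theta$ acquire extra terms when the shape of the conditional law varies with $x$.

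Our results apply to filtering when the dynamics and observations are linear and the initial state and noises are independent and log-concave. Nonlinear dynamics generally destroy (A1), and we make no claim about them.
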